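\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{Counting the Survivors of SIR-NC in Interacting Communities:
Explicit Limit Laws and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Above the epidemic threshold, the differential equations of the
non-population conserving SIR (SIR-NC) model leave no survivors. We ask
who survives in finite interacting communities. The setting is the Markov
chain version of the model, with a fixed number of irreducibly coupled
communities of sizes proportional to $n$. Above the threshold, a major
outbreak destroys at least one community with probability tending to one.
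Each of the others is destroyed, or keeps a number of survivors that is
bounded in probability, or keeps a number of order $n^{\theta}$ with
$0<\theta<1$. A linear program gives the classification and the exponents.
We find the joint limit law. For generic rates, the rescaled counts
converge to products of powers of independent exponential variables.

Three further results give the exact final distribution for finite $n$,
the trajectory above the threshold when a positive fraction is initially
infected, and a limit law at the threshold when the initial number infected
is large but $o(n)$. Finally, above the threshold and with a positive
fraction initially infected, we show that lockdowns in the destroyed
communities that fall short of an explicit level do not change the final
state by even one person, with probability tending to one.
\end{abstract}

\section{Introduction}

\subsection{Background}

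In the SIR-NC model, those who are removed take no further part in
meetings. Infections therefore occur at rate $\lambda SI/(S+I)$ and
removals at rate $\gamma I$. The model goes back to Gleissner
\cite{Gleissner}. Borkar and Manjunath \cite{BM} studied its control and
extended it to interacting communities, in which a susceptible of community
$a$ is infected from community $b$ at rate $\lambda_{ab}I_b/(S_b+I_b)$.
They treated the coupled equations perturbatively, for weak coupling and
short horizons.

Above the threshold, these equations drive every community to zero. They do
so because a community stays infectious even when only a fraction of a
person is left in it. In a finite population it empties and stops infecting
its neighbors, who may then be spared. This suggests the question that we
answer here: \emph{which communities have survivors, and how many?}

For a single community the stochastic model is well understood. Ball and
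O'Neill \cite{BO} studied its total size and proved threshold theorems, and
they also allowed varying susceptibility within the community. Picard and
Lef\`evre \cite{PL} used martingales to find the exact final distribution
of an epidemic with fatal risk. For the population conserving model with
several types, the final size of a major outbreak obeys a law of large
numbers and a central limit theorem \cite{BC}. Maslov and Sneppen \cite{MS}
used a two-species SIR model to study how one host can bring about the
collapse of another. We know of no final size result for the interacting
communities of \cite{BM}. Their behavior is of a different kind from that
in \cite{BC}: the survivors can number a fractional power of the
population, with a factor that stays random in the limit. The closest
phenomenon known to us is in Kortchemski's predator--prey dynamics on a
complete graph \cite{Kort}, where a power of one exponential variable
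arises from a death process and an independent Yule process.

Several of our tools are borrowed. The construction by exponential
thresholds follows Sellke \cite{Sellke}, and we recall its form for one
community, with two independent death processes, from \cite{BO}.
Lemma~\ref{lem:barrier} is an analogue of the least action principle for
sandpiles \cite{FLP}. The equation for the exponents has the form of the
clearing equation of Eisenberg and Noe \cite{EN}, who also gave a linear
program for it.

The paper is arranged as follows. The next subsection constructs the model.
Section~\ref{sec:main} states the main result, Theorem~\ref{thm:main}, and
Section~\ref{sec:proof} proves it. Section~\ref{sec:var} treats finite $n$,
the trajectory, and small initial infections at the threshold.
Section~\ref{sec:control} compares lockdown with testing.

\subsection{The SIR-NC model in finite communities}

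There are $K$ communities. Put $N_a=S_a+I_a$ and $y_a=I_a/N_a$, with
$y_a=0$ if $N_a=0$. The transitions are
\begin{equation}\label{eq:rates}
\begin{aligned}
(S_a,I_a)&\to(S_a-1,I_a+1)&&\text{at rate }
   S_a\textstyle\sum_b\lambda_{ab}y_b,\\
(S_a,I_a)&\to(S_a,I_a-1)&&\text{at rate }\gamma_aI_a,
\end{aligned}
\end{equation}
where $\lambda_{ab}\ge0$ and $\gamma_a>0$. For $K=2$ these are the rates in
\cite[Section 3.2]{BM}. The epidemic ends after finitely many jumps,
leaving $Z_a=S_a(\infty)$ \emph{survivors} in community $a$.

We assume throughout that the matrix
\[
M_{ab}=\lambda_{ab}/\gamma_b
\]
is irreducible. Its spectral radius is $\rho$. Its positive right and left
Perron vectors $v$ and $w$ are normalized by $\max_av_a=1$ and
$\sum_aw_a=1$. Initially $N_a=n_a$ and $S_a=s_a$, and at least one person
is infected. In all limits $K$ and the rates are fixed, $n\to\infty$, and
\[
n_a/n\to c_a\in(0,\infty),\qquad
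h^n_a:=\log(n_a/s_a)\to h_a\in[0,\infty).
\]
Thus $h\ne0$ means that a positive fraction is initially infected. We write
$L=\log n$ and $\mathbb N=\{0,1,\dots\}$. Inequalities and minima
($\wedge$) of vectors are coordinatewise, $\|\cdot\|$ is the maximum norm,
and `w.h.p.' means with probability tending to one.

A \emph{death process} from $k$ counts how many of $k$ independent unit
exponential lifetimes exceed $t$. Take $2K$ independent death processes,
$\cN_a$ from $n_a$ and $\cS_a$ from $s_a$. Define, one jump at a time,
\begin{equation}\label{eq:clock}
U_a(t)=\gamma_a\int_0^ty_a(s)\,ds,\qquad
N_a(t)=\cN_a(U_a(t)),\qquad S_a(t)=\cS_a\big((MU(t))_a\big).
\end{equation}
By lack of memory, $N_a$ jumps at rate $N_a\dot U_a=\gamma_aI_a$, and $S_a$
jumps at rate $S_a(M\dot U)_a=S_a\sum_b\lambda_{ab}y_b$. So
\eqref{eq:clock} realizes \eqref{eq:rates}. We abbreviate $U(\infty)$ to
$U$. Then
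\begin{equation}\label{eq:final}
Z_a=\cN_a(U_a)=\cS_a((MU)_a).
\end{equation}
A running clock $U_a(\cdot)$ can stop only at a removal in $a$. Hence $U_a$
is the first time at which $\cN_a$ equals $Z_a$.

Call $u\ge0$ a \emph{barrier} if $\cN_a(u_a)\le\cS_a((Mu)_a)$ for all $a$.
The next lemma determines the outcome without reference to the order of
events.

\begin{lemma}\label{lem:barrier}
$U$ is the least barrier.
\end{lemma}

\begin{proof}
It is a barrier by \eqref{eq:final}. Let $u$ be any barrier, and suppose
that there is a last time $t$ with $U(t)\le u$. For each $a$ with
$U_a(t)=u_a$,
\[
N_a(t)=\cN_a(u_a)\le\cS_a((Mu)_a)\le S_a(t).
\]
So $I_a(t)=0$, and $U_a(\cdot)$ is constant just after $t$. The other
coordinates stay below $u$ just after $t$ by continuity. This contradicts
the choice of $t$.
\end{proof}

\section{Analysis of the number of survivors}

\subsection{The limit law and its implications}\label{sec:main}

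Let $\rho\ge1$. For a strictly positive vector $\ell$, let $\Phi(\ell)$ be
the solution of
\begin{equation}\label{eq:LP}
\text{maximize }\sum_au_a\quad\text{subject to}\quad
0\le u\le\ell,\quad u\le Mu.
\end{equation}
Put $u^*=\Phi(\one)$ and $\theta_a=1-(Mu^*)_a$. Divide the communities into
those that stay alive, those on the borderline, and those that are
destroyed:
\[
A=\{a:\theta_a>0\},\qquad B=\{a:\theta_a=0\},\qquad D=\{a:\theta_a<0\}.
\]
Let $J=B\cup D$. Lemma~\ref{lem:LP} below shows that $\Phi$ is well
defined, that $\theta_a<1$, that $D\neq\emptyset$ when $\rho>1$, and that
$R=(\Id-M_{AA})^{-1}$ exists and is nonnegative. With subscripts denoting
submatrices, set
\[
G=M_{\cdot J}+M_{\cdot A}RM_{AJ},\qquad g=h+M_{\cdot A}Rh_A .
\]
Thus $G_{aj}$ is the total $M$-weight of the paths from $a$ to $j$ whose
intermediate vertices lie in $A$.

Take independent unit rate Poisson processes on $(0,\infty)$: one for each
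$j\in J$, with points $E_j(0)<E_j(1)<\cdots$, and another for each
$b\in B$, with counting function $Q_b$. Define
\begin{align}
F_a(k)&=c_ae^{-g_a}\prod_{j\in J}\big(E_j(k_j)/c_j\big)^{G_{aj}},
   \qquad k\in\mathbb N^J,\label{eq:F}\\
\cK&=\{k\in\mathbb N^J:\ k_D=0,\ \ k_b\le Q_b(F_b(k))
   \text{ for all }b\in B\}.\label{eq:K}
\end{align}
A \emph{major outbreak} is the event
$\Omega_n=\{\sum_aZ_a\le\frac12\sum_an_a\}$.

\begin{theorem}\label{thm:main}
Suppose that $\rho>1$, or that $\rho=1$ and $h\ne0$. Then
$\liminf P(\Omega_n)>0$, and $P(\Omega_n)\to1$ if $h\neq0$. The set $\cK$
almost surely has a greatest element $\zeta$. Conditionally on $\Omega_n$,
\[
\Big(Z_J,\ (n^{-\theta_a}Z_a)_{a\in A}\Big)\ \Longrightarrow\
\Big(\zeta,\ (F_a(\zeta))_{a\in A}\Big).
\]
In particular, given $\Omega_n$, we have $Z_D=0$ w.h.p. If $B$ is empty,
then jointly for $a\in A$,
\begin{equation}\label{eq:weibull}
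\frac{Z_a}{n^{\theta_a}}\ \Longrightarrow\
c_ae^{-g_a}\prod_{d\in D}\Big(\frac{E_d}{c_d}\Big)^{G_{ad}},
\qquad \theta_a=1-\sum_{d\in D}G_{ad},
\end{equation}
where the $E_d$ are independent unit exponential variables.
\end{theorem}

\noindent\textbf{Remark.} A community $b\in B$ satisfies
$\sum_jG_{bj}=1$. For each partition this is a nontrivial rational equation
in $M$. So \eqref{eq:weibull} covers Lebesgue almost every $M$ with
$\rho>1$. The variable $E_d$ records how long the last member of community
$d$ lasts.

\medskip
We first compare this with the differential equations. There
\eqref{eq:clock} holds with $\cN_a(t)=n_ae^{-t}$ and $\cS_a(t)=s_ae^{-t}$.
For $\rho\ge1$ we get $\sum_aw_a\log(N_a/S_a)\ge w\cdot h^n>0$ at all
times. So $\max_ay_a$ stays away from zero, and some $U_b(t)\to\infty$. If
$M_{ab}>0$, then $S_a\to0$. Since $\dot N_a=-\gamma_a(N_a-S_a)$, also
$N_a\to0$ and $U_a(t)\to\infty$. By irreducibility, every community
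vanishes. The limiting state of the equations therefore does not
distinguish $A$ from $D$.

Next take two communities with $\lambda_{bb}>\gamma_b$ and
$\lambda_{aa}<\gamma_a$. Let $h=0$, and suppose that
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\gamma_a\lambda_{ab}}{\gamma_b(\gamma_a-\lambda_{aa})}<1.
\end{equation}
Then $(u_a^*,u_b^*)=(\kappa,1)$. A major outbreak destroys $b$, and $Z_a$
is asymptotically distributed as $n_a(E/n_b)^\kappa$ with $E$ a unit
exponential. For a numerical example, let $\gamma_a=\gamma_b=1/15$,
$\lambda_{bb}=1/4$, $\lambda_{aa}=1/30$, $\lambda_{ab}=\lambda_{ba}=1/60$
and $n_a=n_b=10{,}000$. Then $\kappa=1/2$, and the limit law puts $90\%$ of
its mass between about $23$ and $173$ survivors. With the same rates, the
population conserving model spares about two thirds of community $a$.

The borderline law can also be explicit. Let $\rho=1$ and $h\ne0$, and
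suppose that $v_b=1$ for exactly one $b$. Then $u^*=v$, $J=B=\{b\}$ and
$G_{ab}=v_a$. From $w^TM=w^T$ we get $g_b=w\cdot h/w_b$. Consider the walk
that steps up at the points $E_b(k)$ and down at the jumps of
$r\mapsto Q_b(e^{-g_b}r)$. Its steps go up with probability
$p=1/(1+e^{-g_b})$, and its last visit to zero is at step $2\zeta$. Hence
\[
P(Z_b=k)\to\binom{2k}{k}\big(p(1-p)\big)^k(2p-1).
\]
In particular, community $b$ is destroyed with limiting probability
$\tanh(g_b/2)$. Every other community keeps of the order of $n^{1-v_a}$
members.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first locate $U$ to within $O_P(1)$, and then use barriers to identify
it. We begin with the linear program.

\begin{lemma}\label{lem:LP}
Let $\rho\ge1$.
\begin{enumerate}
\item[(i)] The feasible set of \eqref{eq:LP} has a greatest element
$\Phi(\ell)$. It is strictly positive and solves $u=\ell\wedge Mu$. If
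$\rho=1$, then $u^*=v$.
\item[(ii)] If $\rho>1$, the only nonnegative solutions of
$u=\ell\wedge Mu$ are $0$ and $\Phi(\ell)$. Moreover $D\ne\emptyset$, and
there is a constant $C$ such that
\[
\min(\|u\|,\|u-u^*\|)\le C\,\|u-\one\wedge Mu\|\qquad\text{for all }u\ge0.
\]
\item[(iii)] $J\neq\emptyset$, the spectral radius of $M_{AA}$ is less than
one, and $Mu^*=G\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The feasible set is compact, is closed under maxima, and contains small
positive multiples of $v$. If $u$ is feasible, so is $\ell\wedge Mu\ge u$.
This gives the first two assertions. If $\rho=1$, then $u\le Mu$ and
$w\cdot(Mu-u)=0$ force $Mu=u$, so $u^*=v$.

(ii) Let $u\ge0$ be a nonzero solution and write $\bar u=\Phi(\ell)$. Then
$u\le\bar u$, and $u$ is strictly positive by irreducibility. Suppose that
$s=\min_au_a/\bar u_a<1$. If $a$ attains this minimum, then $u_a<\ell_a$,
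so
\[
s\bar u_a=(Mu)_a\ge s(M\bar u)_a\ge s\bar u_a.
\]
Thus $(M\bar u)_a=\bar u_a$, and every $b$ with $M_{ab}>0$ also attains the
minimum. Irreducibility gives $M\bar u=\bar u$, contrary to $\rho>1$.
Likewise, $D=\emptyset$ would give $Mu^*=u^*$.

For the bound, put $\Psi(u)=u-\one\wedge Mu$. Each coordinate of $\Psi$ is
a maximum of two affine functions. So at either zero $u_0$ we have
$\Psi(u_0+t\delta)=t\Psi(u_0+\delta)$ for small $\delta$ and $0\le t\le1$.
Compactness of a small sphere, intersected with the orthant, gives the
bound near $u_0$. Compactness gives it on the rest of $\{\|u\|\le2\}$. For
larger $u$, use $\|\Psi(u)\|\ge\|u\|-1$.

(iii) Some $u^*_j$ equals $1$, since otherwise a larger multiple of $u^*$
would be feasible. This $j$ lies in $J$. We have $u^*_J=\one$ and
$u^*_A=M_{AA}u^*_A+M_{AJ}\one$. Suppose that $q\ge0$ is a left eigenvector
of $M_{AA}$ with eigenvalue at least one. The last equation then gives
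$q^TM_{AJ}=0$. So $q$, extended by zeros, is a nonnegative left eigenvector
of $M$ with a zero entry. This is impossible. Hence
$u_A^*=RM_{AJ}\one$ and $Mu^*=G\one$.
\end{proof}

\begin{lemma}\label{lem:death}
Let $X$ be a death process from $k$, with lifetimes $\tau_1,\dots,\tau_k$,
and let $k\to\infty$.
\begin{enumerate}
\item[(i)] For $1\le H\le k$ and $\eta>0$,
$P\big(\sup_{t\le\log(k/H)}|X(t)e^t/k-1|>\eta\big)\le1/(H\eta^2)$.
\item[(ii)] $\sup_t|\log(1+X(t))-(\log k-t)^+|=O_P(1)$, and
$\max_i\tau_i\le\log k+O_P(1)$.
\item[(iii)] The points $ke^{-\tau_i}$ converge in law to a unit rate
Poisson process. For finitely many independent death processes, the limits
are independent. This remains true conditionally on events of probability
bounded below that depend only on the paths up to a fixed time $t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The martingale $X(t)e^t/k$ has mean one and variance $(e^t-1)/k$, so Doob's
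inequality gives (i). With probability at least $1-1/H$ we also have
$X(t)\le Hke^{-t}$ for all $t$. This gives the upper bounds in (ii). The
lower bound follows from (i) with $\eta=1/2$ for $t\le\log(k/H)$, and from
$(\log k-t)^+\le\log H$ afterwards.

The points in (iii) are independent and uniform on $(0,k)$. Given the path
up to $t_0$, those below $ke^{-t_0}$ are $X(t_0)$ independent uniform
points of $(0,ke^{-t_0})$. Since $X(t_0)/(ke^{-t_0})\to1$ in probability,
the Poisson limit of the multinomial distribution proves (iii).
\end{proof}

Whenever both counts are positive, define
\[
e_a(u)=\log\frac{\cN_a(u_a)e^{u_a}}{n_a}
      -\log\frac{\cS_a((Mu)_a)e^{(Mu)_a}}{s_a},
\]
so that
\begin{equation}\label{eq:ratio}
\log\frac{\cN_a(u_a)}{\cS_a((Mu)_a)}=h^n_a+e_a(u)-(u-Mu)_a.
\end{equation}
If all $Z_a>0$, then \eqref{eq:final} and \eqref{eq:ratio} give
\begin{equation}\label{eq:perron}
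(\rho-1)\,w\cdot U+w\cdot h^n+w\cdot e(U)=0.
\end{equation}

\begin{lemma}\label{lem:loc}
Under the hypotheses of Theorem~\ref{thm:main}, for each $\ep>0$ there is a
constant $C$ such that, for large $n$, the following holds with probability
at least $1-\ep$. Either $\|U-Lu^*\|\le C$, or else $h=0$ and
$\|U\|\le\ep$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:death}(ii) to \eqref{eq:final}. It gives
$L\wedge U_a=L\wedge(MU)_a+O_P(1)$ and $U_a\le L+O_P(1)$. Therefore
\begin{equation}\label{eq:approx}
U=(L\one)\wedge MU+O_P(1).
\end{equation}
Let $\rho>1$. Lemma~\ref{lem:LP}(ii), applied to $U/L$, gives
$\min(\|U\|,\|U-Lu^*\|)=O_P(1)$. On bounded sets $e\to0$ uniformly in
probability. So on $\{\|U\|\le C\}$, equation \eqref{eq:perron} gives
$(\rho-1)w\cdot U+w\cdot h^n=o_P(1)$. Both terms are nonnegative, and the
claim follows.

Let $\rho=1$ and $h\ne0$. By \eqref{eq:approx}, the coordinates of $MU-U$
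are at least $-O_P(1)$. Their $w$-average is zero, so $MU-U=O_P(1)$. The
kernel of $\Id-M$ is spanned by $v$. Hence both $U$ and $MU$ equal
$\|U\|v+O_P(1)$. By Lemma~\ref{lem:death}(i), if $C'$ is large, then with
probability close to one we have $\|e(u)\|<w\cdot h/2$ whenever
$\|u\|,\|Mu\|\le L-C'$. By \eqref{eq:perron}, $U$ is then outside this
region. Thus $\|U\|=L+O_P(1)$.
\end{proof}

\noindent\textbf{The major outbreak.}
In the first alternative of Lemma~\ref{lem:loc}, all $Z_a$ are $o_P(n)$. In
the second, $Z_a\ge(e^{-\ep}-o_P(1))n_a$. So $P(\Omega_n)\to1$ if $h\ne0$.
In every case, $\Omega_n$ differs from $\{\|U\|>1\}$ by an event of
vanishing probability.

Let $h=0$, so that $\rho>1$, and choose $\eta>0$ with $(1-\eta)\rho>1$.
For a small $\delta>0$ and large $n$, the following holds until $\delta n$
people have been infected. Each infective in $b$ causes infections in $a$
at rate $\lambda_{ab}S_a/N_b\ge(1-\eta)\lambda_{ab}c_a/c_b$, and is removed
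at rate $\gamma_b$. Up to that time, the epidemic dominates a fixed
irreducible branching process with Perron root $(1-\eta)\rho$. So $\delta n$
people are infected with probability bounded below. Lemma~\ref{lem:loc},
with $\ep$ small, now gives $\liminf P(\Omega_n)>0$.

From here on we condition on $\Omega_n$. All $O_P$ and $o_P$ estimates
persist, and
\begin{equation}\label{eq:tight}
U=Lu^*+O_P(1).
\end{equation}
By Lemma~\ref{lem:barrier}, $\|U\|\le1$ if and only if $[0,1]^K$ contains a
barrier. This depends on the death processes only up to a fixed time. So
Lemma~\ref{lem:death}(iii) remains valid under the conditioning.

\medskip
\noindent\textbf{Candidates for the final clock.}
For $k\in\mathbb N^J$, define a vector $u^n(k)$ as follows. For $j\in J$,
let $u^n_j(k)$ be the first time at which $\cN_j=k_j$. On $A$, let
\[
u^n_A(k)=R\big(M_{AJ}u^n_J(k)+h^n_A\big).
\]
Put $E^n_j(k_j)=n_je^{-u_j^n(k)}$ and $Q^n_b(r)=\cS_b(\log(s_b/r))$. By
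Lemma~\ref{lem:death}(iii), these converge jointly in law to $E_j(k_j)$ and
$Q_b$. In particular $u^n(k)=Lu^*+O_P(1)$. Define $F^n$ and $\cK^n$ by
\eqref{eq:F} and \eqref{eq:K}, using $E^n$ and $Q^n$. By independence,
$Q_b$ is almost surely continuous at each $F_b(k)$. So on each finite box
$\Lambda_H=\{0,\dots,H\}^J$, the pair $(F^n,\cK^n)$ converges in law to
$(F,\cK)$.

Fix $k$, and let $u=u^n(k)+o_P(1)$ be a random vector. The definitions of
$G$ and $g$ give $Mu+h^n=Gu^n_J(k)+g+o_P(1)$. Since
$\sum_jG_{aj}=1-\theta_a$, it follows that
\begin{equation}\label{eq:scale}
s_ae^{-(Mu)_a}=n^{\theta_a}F^n_a(k)(1+o_P(1))\qquad\text{for all }a.
\end{equation}
By the continuity just noted, this implies
\begin{equation}\label{eq:border}
\cS_b((Mu)_b)=Q^n_b(F^n_b(k))\quad\text{w.h.p., for }b\in B.
\end{equation}
Also, for $a\in A$, both $u^*_a$ and $(Mu^*)_a$ equal $1-\theta_a$. So
Lemma~\ref{lem:death}(i) with $H=n^{\theta_a/2}$ gives
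\begin{equation}\label{eq:alive}
e_a(u)=o_P(1/L)\qquad\text{for }a\in A\text{ and any random }
u=Lu^*+O_P(1).
\end{equation}

\medskip
\noindent\textbf{Each element of $\cK^n$ is a lower bound.}
Fix $k$. Obtain $u$ from $u^n(k)$ by adding $L^{-1}R\one$ to the
coordinates in $A$. For $a\in A$ we then have $(u-Mu)_a=h^n_a+1/L$. By
\eqref{eq:ratio} and \eqref{eq:alive}, the barrier inequality holds on $A$
w.h.p. If $k\in\cK^n$, it holds on $B$ by \eqref{eq:border}, and on $D$
because $k_D=0$. Lemma~\ref{lem:barrier} then gives $U\le u$. Thus, for
each fixed $k$,
\begin{equation}\label{eq:lower}
\text{w.h.p.,}\qquad k\in\cK^n\ \text{ implies }\ Z_J\ge k.
\end{equation}

\medskip
\noindent\textbf{The outcome belongs to $\cK^n$.}
By \eqref{eq:final}, \eqref{eq:tight} and Lemma~\ref{lem:death}(ii), the
vectors $Z_J$ are tight and $Z_D=0$ w.h.p. We know that $U_J=u^n_J(Z_J)$.
By \eqref{eq:ratio} and \eqref{eq:alive}, $(U-MU)_A=h_A^n+o_P(1)$. Hence
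$U=u^n(Z_J)+o_P(1)$. Tightness allows us to use \eqref{eq:scale} and
\eqref{eq:border} with $k=Z_J$. Together with Lemma~\ref{lem:death}(i),
they give
\begin{equation}\label{eq:upper}
Z_J\in\cK^n\ \text{ w.h.p.},\qquad
Z_a=n^{\theta_a}F^n_a(Z_J)(1+o_P(1))\quad\text{for }a\in A.
\end{equation}

It remains to pass to the limit. By \eqref{eq:lower}, for all $H'>H$,
\[
P(\cK\cap\Lambda_{H'}\not\subset\Lambda_H)
\le\limsup_nP(Z_J\notin\Lambda_H).
\]
The right side tends to zero as $H\to\infty$, so $\cK$ is almost surely
finite. It contains $0$. It is closed under maxima, because $F_b$ and $Q_b$
are nondecreasing. It therefore has a greatest element $\zeta$. By
\eqref{eq:lower} and \eqref{eq:upper}, w.h.p.\ either $Z_J\notin\Lambda_H$
or $Z_J$ is the greatest element of $\cK^n\cap\Lambda_H$. Letting
$n\to\infty$ and then $H\to\infty$ proves the theorem. \qed

\section{Further Variations}\label{sec:var}

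We now go beyond Theorem~\ref{thm:main} in three directions: communities
that are not large, times before the end of the epidemic, and the critical
case with $h=0$.

\subsection{The exact final distribution}

The martingale method used for one community in \cite{PL} extends to
\eqref{eq:rates}. For $k\in\mathbb N^K$, put
\[
f_k(S,N)=\prod_a
\frac{S_a(S_a-1)\cdots(S_a-k_a+1)\ N_a!}{\Gamma\big(N_a+1+(M^Tk)_a\big)}.
\]

\begin{theorem}\label{thm:exact}
For all rates and initial states, the law of $Z$ is the unique solution of
the triangular system
\[
\sum_{z:\ k\le z\le S(0)}f_k(z,z)\,P(Z=z)=f_k(S(0),N(0)),
\qquad 0\le k\le S(0).
\]
\end{theorem}

\begin{proof}
Apply the generator to $f_k$. Infections in $a$ contribute
$-k_af_k\sum_b\lambda_{ab}y_b$. A removal in $b$ multiplies $f_k$ by
$1+(M^Tk)_b/N_b$. So removals in $b$ contribute
$\gamma_by_b(M^Tk)_bf_k=f_ky_b\sum_ak_a\lambda_{ab}$. The total is zero.
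Thus $f_k(S(t),N(t))$ is a bounded martingale, and letting $t\to\infty$
gives the system. The solution is unique because $f_k(k,k)>0$.
\end{proof}

\subsection{The course of the epidemic}

Communities empty at different times, and each departure changes the force
of infection on the rest. The same linear program describes this whole
sequence. With $\gamma=(\gamma_a)$, put $\phi(0)=0$ and
$\phi(t)=\Phi(\one\wedge t\gamma)$ for $t>0$.

\begin{theorem}\label{thm:path}
Let $\rho>1$ and $h\ne0$. In probability, uniformly for $t$ in bounded
intervals,
\[
\frac{\log(1+N_a(tL))}{L}\to1-\phi_a(t),\qquad
\frac{\log(1+S_a(tL))}{L}\to\big(1-(M\phi(t))_a\big)^+.
\]
\end{theorem}

\begin{proof}
The errors in Lemma~\ref{lem:death}(ii), divided by $L$, tend to zero in
probability. So does the supremum of $\|e(u)\|$ over
$\|u\|,\|Mu\|\le L/2$. Passing to subsequences, we may assume almost sure
convergence and fix a sample point. The functions $U(tL)/L$ are
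nondecreasing and uniformly Lipschitz. Let $\psi$ be a locally uniform
limit point. The two quantities in the theorem then converge to $1-\psi_a$
and $(1-(M\psi)_a)^+$, and $\psi(t)\le\one\wedge t\gamma$. Since
$S_a\le N_a$, we also have $\psi\le M\psi$. Hence $\psi\le\phi$, and it
suffices to prove the reverse inequality.

On a compact interval where $\psi_a<1\wedge(M\psi)_a$, we have
$S_a/N_a\to0$ uniformly, so $\psi_a$ has slope $\gamma_a$. Considering the
last time $s\le t$ at which $\psi_a=1\wedge(M\psi)_a$, we obtain
\begin{equation}\label{eq:queue}
\psi_a(t)\ge1\wedge\min_{0\le s\le t}
\big[(M\psi(s))_a+\gamma_a(t-s)\big].
\end{equation}

For a small $t_0>0$, both $\|U(\cdot)\|$ and $\|MU(\cdot)\|$ are at most
$L/2$ up to time $t_0L$. During this period, \eqref{eq:ratio} gives
$\sum_aw_a\log(N_a/S_a)\ge w\cdot h/2$ for large $n$. So $\max_ay_a$ is
bounded below, and $\|\psi(t)\|\ge\delta(t\wedge1)$ for some $\delta>0$.
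Splitting the minimum in \eqref{eq:queue} at $t/2$ gives
\[
\psi_a(t)\ge\min\{1,\ \gamma_at/2,\ M_{ab}\psi_b(t/2)\}.
\]
Apply this along a shortest path from $a$ to the largest coordinate of
$\psi(2^{-K}t)$. It follows that
$\psi(t)\ge\chi^0(t):=\ep(t\wedge1)v$ for some $\ep>0$ and all $t$.

Define $\chi^{i+1}(t)=\one\wedge t\gamma\wedge M\chi^i(t)$. Each $\chi^i$
is concave and vanishes at zero. The sequence increases, because
$\chi^0\le\psi\le\one\wedge t\gamma$ and $M\chi^0\ge\chi^0$. If
$\psi\ge\chi^i$, substitute $\chi^i$ in the right side of \eqref{eq:queue}.
By concavity the minimum is attained at $s=0$ or $s=t$, so
$\psi\ge\chi^{i+1}$. For $t>0$, the limit of $\chi^i(t)$ is a nonzero
solution of $u=(\one\wedge t\gamma)\wedge Mu$. By Lemma~\ref{lem:LP}(ii) it
equals $\phi(t)$.
\end{proof}

\subsection{Small initial infections at the threshold}

Let $m=\sum_a(n_a-s_a)$ and $\sigma=w\cdot h^n$. For $r\ge0$, let $t_n(r)$
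be the solution $t$ of
\[
2\sum_aw_a^2\,\frac{e^{v_at}-1}{n_a}=\sigma^2r.
\]

\begin{theorem}\label{thm:crit}
Let $\rho=1$, $m\to\infty$ and $m/n\to0$, and let $\xi$ be standard normal.
There are random variables $r_n\Rightarrow\xi^{-2}$ such that
\[
\log(n_a/Z_a)=v_a\,t_n(r_n)+O_P(\sigma)\qquad\text{for all }a.
\]
If also $m/\sqrt n\to\infty$, then jointly in $a$,
\[
(n\sigma^2)^{v_a}\,\frac{Z_a}{n_a}\ \Longrightarrow\ (C_*\xi^2)^{v_a},
\qquad C_*=2\sum_{b:\,v_b=1}\frac{w_b^2}{c_b}.
\]
\end{theorem}

Here $\sigma$ is of order $m/n$. So $n^\beta$ initial cases, with
$1/2<\beta<1$, leave of the order of $n^{1-(2\beta-1)v_a}$ survivors in
community $a$.

\begin{proof}
We have $\sigma\to0$, $n\sigma\to\infty$ and $h^n=O(\sigma)$. Consider the
independent martingales
\[
\sigma^{-1}\big(\cN_a(t)e^t/n_a-1\big),\qquad
\sigma^{-1}\big(\cS_a(t)e^t/s_a-1\big),
\]
in the time variable $p=p_a(t)=(e^t-1)/(n_a\sigma^2)$. For bounded $p$ they
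are $O_P(1)$ by Doob's inequality, and their jumps are
$O(\sigma+1/(n\sigma))$. The first has predictable quadratic variation
$(n_a\sigma)^{-2}\int_0^te^{2s}\cN_a(s)\,ds=p+o_P(1)$, and the second has
the same limit. We use the martingale central limit theorem
\cite[Theorem 7.1.4]{EK}: martingales started at zero, with uniformly
vanishing jumps and continuous predictable quadratic variations tending to
$p$ in probability, converge to standard Brownian motion. Call the
independent limits $W_a$ and $W_a'$.

The functions $r\mapsto p_a(v_at_n(r))$ are nondecreasing, and their sum
with weights $2w_a^2$ is $r$. So they are uniformly Lipschitz. Every
subsequence has a further one along which they converge locally uniformly,
to $q_a$ say. By Skorokhod representation, we may assume that the
martingales converge locally uniformly almost surely, and argue pathwise.
Put $Y_a(r)=(W_a-W_a')(q_a(r))$. Since $2\sum_aw_a^2q_a(r)=r$, the process
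$W=w\cdot Y$ is a standard Brownian motion.

Where $p_a(t)$ is bounded, a change of $O(\sigma)$ in $t$ changes it by
$o(1)$. As $Mv=v$, we obtain, uniformly for bounded $r$,
\begin{equation}\label{eq:noise}
e(u)=\sigma Y(r)+o(\sigma)\qquad\text{if }u\ge0\text{ and }
u=t_n(r)v+O(\sigma).
\end{equation}

Let $r^*$ be the first time at which $W=-1$. It has the law of $\xi^{-2}$.
There are times $r'>r^*$, arbitrarily close to $r^*$, with $W(r')<-1$. Fix
one and put $x=h^n+e(t_n(r')v)=O(\sigma)$. The range of $\Id-M$ is
$w^\perp$, so we can solve $(\Id-M)\delta=x-(w\cdot x)\one$ with
$\delta=O(\sigma)$. The vector $u=t_n(r')v+\delta$ is positive for large
$n$, because $t_n(r')/\sigma\to\infty$. By \eqref{eq:noise},
\[
h^n+e(u)-(u-Mu)=\sigma\big(1+W(r')\big)\one+o(\sigma)<0.
\]
So $u$ is a barrier, and both $U$ and $MU$ are at most
$t_n(r')v+O(\sigma)$.

In this range the martingales are bounded. Hence all $Z_a>0$ and
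$U-MU=h^n+e(U)=O(\sigma)$. Define $r_n$ by
$t_n(r_n)=(w\cdot U)/(w\cdot v)$. Then $U=t_n(r_n)v+O(\sigma)$ and
$\limsup r_n\le r'$. By \eqref{eq:perron} and \eqref{eq:noise},
$W(r_n)\to-1$, so $\liminf r_n\ge r^*$. Letting $r'\downarrow r^*$ gives
$r_n\to r^*$. Finally, $Z_a=\cN_a(U_a)=n_ae^{-U_a+O(\sigma)}$. This proves
the first assertion. If $n\sigma^2\to\infty$, then
$e^{t_n(r)}\sim n\sigma^2r/C_*$ locally uniformly in $r>0$, which gives the
second.
\end{proof}

\section{Control of the Number of Survivors}\label{sec:control}

The controls in \cite{BM} are lockdown, which lowers $\lambda$, and
testing, which raises $\gamma$. It is natural to direct them at the
communities in $D$.

A \emph{lockdown policy in $D$} chooses rates
$\lambda_{db}(t)\in[\underline\lambda_{db},\lambda_{db}]$, for $d\in D$ and
all $b$, as measurable functions of the past. These are the rates at which
members of $D$ are infected. All other rates are unchanged. Let
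$\underline M$ be the matrix of the strictest lockdown, and assume that it
is irreducible. We run every policy on the same death processes, replacing
$(MU(t))_a$ in \eqref{eq:clock} by
$V_a(t)=\int_0^t\sum_b\lambda_{ab}(s)y_b(s)\,ds$.

\begin{theorem}\label{thm:control}
Let $\rho>1$ and $h\neq0$.
\begin{enumerate}
\item[(i)] If $(\underline Mu^*)_d>1$ for all $d\in D$, then w.h.p.\ every
lockdown policy in $D$ gives exactly the same vector $Z$ as the
uncontrolled epidemic.
\item[(ii)] If $d\in D$ and $0<\eta<1-(\underline Mu^*)_d$, then the
strictest lockdown, kept throughout, leaves at least $n^\eta$ survivors in
$d$ w.h.p.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U$, $U^\pi$ and $\underline U$ be the final clocks with no control,
with a policy $\pi$, and with the strictest lockdown. Under $\pi$ we have
$\underline MU^\pi(t)\le V(t)\le MU^\pi(t)$. By the second inequality, the
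proof of Lemma~\ref{lem:barrier} gives $U^\pi\le U$. By the first, $U^\pi$
is a barrier for $\underline M$. Thus
\[
\underline U\le U^\pi\le U.
\]
In case (i), $u^*=\one\wedge\underline Mu^*$. Also
$\underline Mu^*\ge u^*$, with strict inequality on $D$, so $\underline M$
has spectral radius greater than one. By Lemma~\ref{lem:LP}(ii), it has the
same $u^*$ and the same $D$ as $M$. Theorem~\ref{thm:main} then gives
$\cN_d(\underline U_d)=0$ for all $d\in D$ w.h.p. The two matrices have the
same rows outside $D$, so on this event $\underline U$ is a barrier for
$M$. Hence $U\le\underline U$, and the three clocks coincide.

In case (ii), $\underline U\le U=Lu^*+O_P(1)$. The number of survivors in
$d$ is therefore at least $\cS_d\big(L(\underline Mu^*)_d+O_P(1)\big)$, and
Lemma~\ref{lem:death}(ii) applies.
\end{proof}

Testing acts differently. For $d\in D$, the column $G_{\cdot d}$ is
proportional to $1/\gamma_d$ as long as the partition is unchanged. So
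raising $\gamma_d$ raises $\theta_a$ for every $a\in A$ with $G_{ad}>0$.

For a numerical example, take the rates given after \eqref{eq:kappa}, now
with $h\ne0$. Halving $\lambda_{bb}$ to $1/8$ corresponds to the total
lockdown in the examples of \cite{BM}. By Theorem~\ref{thm:control},
w.h.p.\ it saves nobody. Doubling $\gamma_b$ has the same effect on
$\lambda_{bb}/\gamma_b$, and community $b$ is still destroyed. But $\kappa$
falls to $1/4$, so the number of survivors in $a$ rises from order
$n^{1/2}$ to order $n^{3/4}$.

\section{Discussion and Conclusions}

For interacting SIR-NC communities above the threshold, the role of the
final size equation is played by $u=\one\wedge Mu$. Its solution gives
exponents rather than fractions. The last members of the vanishing
communities supply a random factor that does not average out. Both facts
come from describing the final clock as a least barrier, which also gives
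the critical law and the comparison of controls.

The results depend on a feature of the coupling in \cite{BM}: the rate of
contact with a community does not fall as that community shrinks, until it
is empty. We make no claim for other forms of mixing. We have also kept the
number of communities and the rates fixed, and the infectious periods
exponential. Growing networks, rates that approach the threshold with $n$,
and general infectious periods are left open.

\end{document}
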